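# The Limits of Deletion-based Branching for Maximum $k$-Biplex Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-biplex is a standard model of a cohesive subgraph in a bipartite graph. Cui, Li, Dai and Wang recently showed how to find a maximum one by searching the minimal $k$-bounded-degree deletions of the complement graph. Their time bound is $O^*(\gamma_k^n)$, where $2-2^{-k}\le\gamma_k<2$. We study how far this base can be lowered when $k$ is large.

First, their algorithm, in the form they analyze (without the optional upper bounds), makes $(2-2^{-\Omega(\sqrt k)})^n$ recursive calls on explicit graphs, however ties are broken. Second, the branching rule is the cause: by the switching lemma, a randomized branching order has expected time $O^*((2-\Omega(1/k))^n)$. Third, unless $\mathrm{NP}=\mathrm{coNP}$, no vertex-branching search has base below $2-k^{-1/2+o(1)}$, provided that its pruning is verifiable in polynomial time and never discards a maximal $k$-biplex that would improve the current solution. This holds even if the search is given an optimal solution at the start.

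## 1 Introduction

Purchases by customers, papers by authors and many other data sets form bipartite graphs, whose dense parts are often the objects of interest. Requiring such a part to be complete is too strict when some edges are missing. A $k$-biplex lets each vertex miss up to $k$ vertices of the other side. The maximum $k$-biplex search problem asks for one with the most edges, and it is NP-hard [2].

The leading exact solvers use branch and bound [1, 2, 3]. The latest, by Cui et al. [1], decides which vertices to delete so that the complement graph has maximum degree at most $k$. It combines a maximum-degree branching rule with reductions, upper bounds and a heuristic. Its stated time bound is $O^*(\gamma_k^n)$, with $\gamma_1=1.725$, $\gamma_2=1.856$ and $\gamma_3=1.928$.

That work is motivated by larger values of $k$, where $\gamma_k$ is exponentially close to the base 2 of exhaustive search. One could try to lower the base through a sharper analysis, a different branching rule, or stronger pruning.

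**Contributions.** We examine these three routes for large $k$ and every fixed size threshold $\theta\ge 2k+1$.

<u>*A lower bound for the deletion-based algorithm.*</u> The algorithm analyzed in [1], which does not use the upper bounds, has worst-case base at least $2-2^{2-\sqrt k/6}$ for all sufficiently large $k$ (Theorem 1). This is unconditional. No analysis of that algorithm can therefore give a base of $2-1/\mathrm{poly}(k)$.

<u>*A better branching order.*</u> Branching first on a random set of vertices gives base $2^{1-1/(15(k+2))}$ in expectation (Theorem 2). This is a short application of known techniques [5, 6, 7]. With Theorem 1, it shows that the maximum-degree rule is superpolynomially worse, measured by the gap between the base and 2.

<u>*A lower bound for general pruning.*</u> Unless $\mathrm{NP}=\mathrm{coNP}$, the base is at least $2-k^{-1/2+o(1)}$ for every branching order and every heuristic (Theorem 3). We allow any pruning with polynomial-time verifiable certificates, as long as it keeps the maximal $k$-biplexes that would improve the current solution. This includes all techniques of [1]. Under this assumption, the best gap attainable in the framework is thus $k^{-\Theta(1)}$.

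## 2 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph with $n$ vertices, and let $\overline G=(U,V,(U\times V)\setminus E)$ be its complement. We write $\overline N(v)$ and $\overline d(v)$ for the set and the number of non-neighbors of $v$, that is, its neighbors in $\overline G$. For a vertex set $X$, let $\overline N_X(v)=\overline N(v)\cap X$ and $\overline d_X(v)=|\overline N_X(v)|$, and let $d_X(v)$ count the neighbors of $v$ in $X$. The edges of $G$ and $\overline G$ inside $X$ form $E_X$ and $\overline E_X$, so

$$|E_X|=|X\cap U|\,|X\cap V|-|\overline E_X|.$$

We describe all constructions through $\overline G$, and *joined* means adjacent in $\overline G$.

**Definition 1 ($k$-biplex).** A set $X\subseteq U\cup V$ is a $k$-biplex if $\overline d_X(v)\le k$ for all $v\in X$. It is *maximal* if no proper superset is a $k$-biplex, and *valid* if it has at least $\theta$ vertices on each side.

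The maximal $k$-biplexes are the complements of the minimal $k$-bounded-degree deletions of $\overline G$.

**Problem statement.** Given $G$, find a valid $k$-biplex with the most edges. Let $\mathrm{opt}(G)$ be this number of edges, or 0 if no valid $k$-biplex exists. The integers $k$ and $\theta\ge2k+1$ are fixed while $n$ grows.

An *instance* $(D,S,C)$ partitions the vertices into deleted, kept and undecided ones. The vertices of $S\cup C$ are *alive*. The instance *contains* $X$ if $S\subseteq X\subseteq S\cup C$.

### 2.1 Existing Solutions

Yu and Long [2] obtained a base below 2 for each $k$ by symmetric Bron–Kerbosch branching. Pan et al. [3] combined such branching with core reductions. Cui et al. [1, Algorithm 1] use the following procedure, which we call BranchBDD. It starts from $(\emptyset,\emptyset,U\cup V)$.

1. Apply three reductions exhaustively to vertices $v\in C$.
   - (R1) Delete $v$ if $\overline d_S(v)>k$, or if some $w\in\overline N_S(v)$ has $\overline d_S(w)\ge k$.
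   - (R2) Delete $v$ if $d_{S\cup C}(v)<\theta-k$.
   - (R3) Keep $v$ if $\overline d_{S\cup C}(w)\le k$ for all $w\in\{v\}\cup\overline N_{S\cup C}(v)$.
2. If $S\cup C$ is a $k$-biplex, update the best solution and return.
3. If some vertex of $S$ has $\overline d_{S\cup C}>k$, choose $u\in S$ maximizing $\overline d_{S\cup C}$. Otherwise choose $u\in C$ maximizing it.
4. Sort $\overline N_C(u)$ as $v_1,\dots,v_q$ by decreasing $\overline d_{S\cup C}$. If $u\in C$, first explore the deletion of $u$, and then move $u$ to $S$.
5. Let $r=\overline d_{S\cup C}(u)-k$. For every $r$-subset $Y\subseteq\{v_1,\dots,v_q\}$, with last element $v_i$, recurse after deleting $Y$ and keeping $\{v_1,\dots,v_i\}\setminus Y$.

The procedure also has a tie rule in step 3 and a refinement of the deletion branch in step 4. Neither affects our argument. The base $\gamma_k$ of [1] is at least the largest root of $x^{k+1}(2-x)=1$, which is at least $2-2^{-k}$.

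## 3 A Lower Bound for the Deletion-based Algorithm

To make almost $2^n$ calls, BranchBDD must branch freely on almost every vertex. However, step 5 stops at the $r$-th deletion and leaves some non-neighbors undecided. A later step can decide them, but it leaves its own non-neighbors of lowest non-degree undecided in turn. We organize these leftovers into binary trees, with non-degrees decreasing toward the roots, so that only the leftovers at the roots escape.

### 3.1 The Construction

Let $k$ be sufficiently large. Put $f=\lfloor k/20\rfloor$ and $g=\lfloor\sqrt k/6\rfloor$, and let $T$ be a multiple of $2(2^g-1)$. We call $1,\dots,T$ the *stages*.

Split the odd stages into groups of $2^g-1$. Arrange each group as a complete binary tree in which every child is smaller than its parent. Do the same with the even stages. Let $\mathrm{dep}(t)\le g-1$ be the distance from $t$ to its root.

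Stage $t$ has three vertex sets: the *pivots* $P_t$, the *bulk* $B_t$ and the *buffer* $F_t$. Let $|P_1|=1$, $|P_t|=g$ for $2\le t\le T$, and $|F_t|=2f$. Put $P_0=P_{T+1}=\emptyset$, and add a last bulk $B_{T+1}$ of $k$ vertices. For odd $t$, the pivots lie in $U$ and the bulk and buffer lie in $V$. For even $t$ the sides are exchanged. Define

$$A_t=P_{t-1}\cup P_{t+1}\cup B_t\cup F_t\cup\bigcup_{s\text{ child of }t}F_s .$$

Choose the bulk sizes so that $|A_1|=2k-f+1$ and $|A_t|=2k-f$ for $2\le t\le T$. Then $k\le|B_t|\le2k$, and so $n\ge kT$. Number the vertices of each bulk. The edges of $\overline G$ are as follows.

- Every vertex of $P_t$ is joined to all of $A_t$.
- The $i$-th vertex of $B_t$ is joined to the $j$-th vertex of $B_{t+1}$ whenever $i\equiv j\pmod 8$.
- If $s$ is a child of $t$, all of $F_s$ is joined to the first $3g\cdot\mathrm{dep}(s)$ vertices of $B_{t+1}$.

Every edge joins opposite sides, and $\overline N(v)=A_t$ for $v\in P_t$. A bulk vertex has at most $g+2\lceil k/4\rceil+4f\le k$ non-neighbors. For $v\in F_t$,

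$$\overline d(v)\le 2g+3g\cdot\mathrm{dep}(t)\le k/12. \tag{1}$$

Let $Z$ be the union of $B_{T+1}$ and the buffers of the roots.

### 3.2 Counting the Recursive Calls

Call a vertex set $X$ *good* if every stage $t$ satisfies

$$X\cap P_t\ne\emptyset,\qquad |X\cap A_t|<k,\qquad |X\cap(A_t\setminus F_t)|+2f>k. \tag{2}$$

**Lemma 1.** *There are at least $2^{\,n-1-8T2^{-g}}$ good sets.*

*Proof.* Put $P_1$ in $X$, and include every other vertex independently with probability $1/2$. The first condition in (2) fails with probability at most $2^{-g}$. In each of the other two, the mean satisfies the inequality with margin at least $(f-1)/2$, and at most $2k$ vertices are involved. By Hoeffding's inequality, stage $t$ fails with probability at most

$$2^{-g}+2e^{-(f-1)^2/(4k)}\le2^{1-g}.$$

This event depends only on $P_t\cup A_t$. It shares vertices with the events of at most seven other stages: $t\pm1$, $t\pm2$, the parent and the children.

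By the Lovász local lemma [4], if each of these events has probability at most $x(1-x)^7$, then none occurs with probability at least $(1-x)^T$. We may take $x=2^{2-g}$, and $1-x\ge2^{-2x}$ gives the claim. ∎

**Lemma 2.** *Let $T\ge2(\theta+k)$ and let $X$ be good. However ties are broken, BranchBDD makes a call $(D,S,C)$ with $S\setminus Z=X\setminus Z$.*

*Proof.* We show that for each $t=1,\dots,T+1$ some call satisfies the following.

- (I1) $D\cap(X\cup B_{T+1})=\emptyset$ and $S\setminus Z\subseteq X$.
- (I2) For each stage $s<t$, no vertex of $P_s\cup(A_s\setminus F_s)$ is undecided, and the alive vertices of $P_s$ have $\overline d_{S\cup C}\le k$.
- (I3) For each stage $s\ge t$, we have $P_{s+1}\cup B_s\cup F_s\subseteq C$.

The initial call satisfies these for $t=1$. For $t=T+1$, every vertex outside $Z$ is decided, so (I1) gives the lemma. Suppose that they hold for some $t\le T$.

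Call an alive vertex *heavy* if $\overline d_{S\cup C}>k$. Let $s\ge t$ be a stage. By (I1), (I3) and (2), $P_s$ has an alive vertex, and every alive vertex of $P_s$ is heavy. By (I2) and the non-degree bounds above, there are no other heavy vertices. Since $A_s\cap Z\subseteq F_s\subseteq C$, we also have $S\cap A_s\subseteq X$. Hence every heavy vertex has $\overline d_S<k$.

*The reductions.* Rule (R1) needs a heavy vertex with $\overline d_S\ge k$, so it does not apply. Every $P_s$ has an alive vertex, so each side has at least $T/2$ alive vertices. Thus $d_{S\cup C}(v)\ge T/2-2k\ge\theta-k$ for all $v$, and (R2) does not apply.

Rule (R3) cannot move a heavy vertex, or a vertex of $A_s$ with $s\ge t$. It can therefore move only vertices of $B_{T+1}$ and of root buffers $F_s$ with $s<t$. Such moves preserve (I1)–(I3).

*The branching vertex.* If $t\ge2$, then $S$ contains a heavy vertex, and all its heavy vertices lie in $P_t$. If $t=1$, then $S$ has no heavy vertex, and the vertex of $P_1$ has the unique largest non-degree. In both cases step 3 selects $u\in P_t$, and step 5 runs with $u\in S$.

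*The order.* All of $B_{t+1}$ is alive. Consider the undecided vertices of $A_t\setminus F_t$.

- Those in $P_{t+1}$ are heavy.
- Those in $B_t$ have at least $\lfloor k/8\rfloor$ non-neighbors in $B_{t+1}$.
- Those in the buffer of a child of $t$ have $3g(\mathrm{dep}(t)+1)$ non-neighbors in $B_{t+1}$.

By (1), all of them have strictly larger $\overline d_{S\cup C}$ than every vertex of $F_t$. So step 4 places $F_t$ last.

*The next call.* Deleting every undecided vertex of $A_t\setminus X$ would lower the non-degree of $u$ to $|X\cap A_t|<k$. Deleting only those outside $F_t$ would leave it at $|X\cap(A_t\setminus F_t)|+2f>k$. Hence the list $v_1,\dots,v_q$ has an $r$-th vertex outside $X$, and this vertex lies in $F_t$.

Take the call of step 5 in which $Y$ consists of the first $r$ vertices of the list outside $X$. It decides all of $A_t\setminus F_t$ and part of $F_t$ in agreement with $X$. It also lowers the non-degree of every alive vertex of $P_t$ to $k$. This call satisfies (I1)–(I3) for $t+1$. ∎

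**Theorem 1.** *For every sufficiently large $k$ and every $\theta\ge2k+1$, there are arbitrarily large bipartite graphs on which BranchBDD makes at least $(2-2^{2-\sqrt k/6})^n$ calls, however ties are broken.*

*Proof.* By Lemma 2, good sets that differ outside $Z$ give different calls. We have

$$|Z|=\frac{2fT}{2^g-1}+k\le \frac{2^{-g}n}{5}+k.$$

By Lemma 1 and $T\le n/k$, the binary logarithm of the number of calls is at least

$$n-1-k-\Big(\frac8k+\frac15\Big)2^{-g}n\ \ge\ (1-2^{-g})n$$

for large $T$. Finally, $2^{1-2^{-g}}\ge2-2^{1-g}\ge2-2^{2-\sqrt k/6}$. ∎

**Remark.** The square root is the price of the sorting in step 4. Suppose instead that an adversary chooses this order. Take $g=f$, let $T$ be even, make $t+2$ the parent of $t$, omit the third kind of edge, and list $F_t$ last. Then $|Z|=O(k)$ and each stage fails with probability $2^{-\Omega(k)}$. The same proof gives base at least $2-2^{-\Omega(k)}$. So any analysis that ignores this order can improve the gap of [1] only by a constant factor in its exponent.

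## 4 A Better Branching Order

The graphs of Section 3 lead the algorithm through a sequence of vertices chosen in advance. A random choice prevents this. We follow the approach of Impagliazzo, Matthews and Paturi [7] to enumerating the solutions of a formula.

A *star* consists of a vertex and $k+1$ of its non-neighbors. A set is a $k$-biplex exactly when it includes no star. Order the stars lexicographically, center first. The algorithm is as follows.

1. Choose a uniformly random set $R$ of $\lfloor n/(15(k+2))\rfloor$ vertices. Branch in all ways on the vertices outside $R$.
2. In each resulting instance, find the first star that avoids $D$. If there is none, update the best solution with $S\cup C$ and return. If it lies in $S$, return. Otherwise branch in all ways on its undecided vertices, and repeat this step.

We use Håstad's switching lemma [5] in the following form. The *canonical decision tree* of an ordered DNF repeatedly queries all unset variables of the first term that is not yet false. It stops when that term is true or no term remains.

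**Lemma 3 ([6, Lemma 1]).** *Consider a DNF on $n$ variables whose terms have at most $w$ literals. Leave a uniformly random set of $pn$ variables unset, where $p\le1/7$, and set the others uniformly at random. The canonical decision tree of the restricted formula has height at least $s$ with probability at most $(7pw)^s$.*

**Theorem 2.** *For all $k\ge1$ and $\theta\ge2k+1$, the algorithm above solves maximum $k$-biplex search in expected time $O^*\big(2^{(1-1/(15(k+2)))n}\big)$.*

*Proof.* An optimal solution lies in a leaf at which no star avoids $D$. There $S\cup C$ is a valid $k$-biplex with at least as many edges, so the algorithm is correct.

The first star avoiding $D$ consists of the first alive vertex with $\overline d_{S\cup C}>k$ and its first $k+1$ alive non-neighbors. It is found in polynomial time. Step 2 builds the canonical decision tree of the DNF with one term per star, and $w=k+2$. By Lemma 3, the expected number of leaves is at most

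$$2^{n-|R|}\sum_{s\ge0}2^s(7/15)^s=15\cdot2^{n-|R|}.\qquad∎$$

For every $k\ge7$, this base is smaller than $2-2^{-k}$, and hence smaller than $\gamma_k$.

Without upper bounds, the gap in Theorem 2 is optimal up to a factor $O(\log k)$, by a product example of Moon–Moser type [15]. Let $\overline G$ consist of disjoint copies of $K_{1,2k}$ with centers in $U$. It has at least $\binom{2k}{k}^{n/(2k+1)}=(2-O(\log k/k))^n$ valid maximal $k$-biplexes, and each needs its own leaf. However, an upper bound that treats the components separately solves this example at once. A lower bound against pruning needs a different argument.

## 5 A Lower Bound for General Pruning Techniques

### 5.1 Pruning Rules and Covers

**Definition 2 (Pruning rule).** A *pruning rule* is a polynomial-time algorithm whose input is $G$, an instance, an integer $\Lambda$ and a certificate of length polynomial in $n$. It may accept only if the instance contains no valid maximal $k$-biplex with more than $\Lambda$ edges.

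**Definition 3 (Cover).** Fix a pruning rule. An instance is *prunable* if it is accepted for some certificate and some $\Lambda\le\mathrm{opt}(G)$. A *cover* of $G$ is a family of prunable instances such that every valid maximal $k$-biplex is contained in one of them.

The leaves of the search in [1], with or without its upper bounds and heuristic, form a cover for a suitable rule. Indeed, its branching and reductions lose no valid maximal $k$-biplex. Each leaf is closed by infeasibility, by evaluating $S\cup C$, or by an upper bound.

The same holds for any vertex-branching search whose pruning fits Definition 2, for example one using linear or semidefinite relaxations solvable in polynomial time. If a bound is used to fix a vertex, we count the discarded instance as a leaf, which adds at most $n$ leaves per call. The definitions place no limit on the effort spent on choosing branches or finding good solutions.

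We will show that small covers certify an approximation of the independence number $\alpha$. This contradicts the following result unless $\mathrm{NP}=\mathrm{coNP}$.

**Lemma 4 (Trevisan [8]).** *There is a constant $c\ge1$ such that the following holds for all sufficiently large $\Delta$, with $\rho=\Delta/2^{c\sqrt{\log\Delta}}$. A polynomial-time reduction maps each CNF formula to a graph $\Gamma$ of maximum degree at most $\Delta$ and an integer $a$. If the formula is satisfiable, then $\alpha(\Gamma)>\rho a$. Otherwise $\alpha(\Gamma)\le a$.*

### 5.2 The Construction

Let $k$ be sufficiently large, and write $k=4h+\kappa$ with $1\le\kappa\le4$. Put $\Delta=\lfloor\sqrt k\rfloor$, and let $L=4^\ell$ be the largest power of 4 not exceeding $\sqrt k$. Put

$$K=16\Delta\ell^2+2L=O(\sqrt k\log^2k).$$

Let $\Gamma$ be a graph on $\{1,\dots,M\}$ with maximum degree at most $\Delta$ and no isolated vertex. We assume that $M$ is large in terms of $k$ and $\theta$, and we build a bipartite graph $G(\Gamma)$.

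**Blocks.** Each index $i$ has a *block* $B_i\subseteq V$, which is a copy of $\{0,\dots,h-1\}\times\mathbb Z_4\times\{0,1\}$. A vertex $v=(x,j,e)$ gets a *label* $\lambda(v)\in\{0,\dots,L-1\}$. For $0\le\beta<\ell$, digit $\beta$ of the label in base 4 is digit $\beta$ of $x$ plus $j$, modulo 4.

The vertices of a block with a given label form a *cell*. Each cell has even size, at most $b:=8\lceil h/L\rceil\le16h/L$. The *quarter* $Q_{i,\beta,j}$ consists of the vertices of $B_i$ whose label has digit $\beta$ equal to $j$. It is a union of cells and has $2h$ vertices. For each $\beta$, the four quarters partition the block.

**Constraints.** Each index $i$ has a set $U_i$ of $4K$ vertices, and $U=\bigcup_iU_i$. A *pendant* is a new vertex of $V$ joined to a single vertex of $U$. The set $U_i$ consists of three kinds of vertices.

- *Conflict vertices.* For each neighbor $i'$ of $i$ in $\Gamma$, each quarter $Q$ of $B_i$ and each quarter $Q'$ of $B_{i'}$, one vertex is joined to $(B_i\setminus Q)\cup Q'$ and to $\kappa-1$ pendants.
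- *Weight vertices.* For each $\beta$ and each $j\in\{1,2,3\}$, there are $j4^\beta$ vertices joined to $B_i\setminus Q_{i,\beta,j}$.
- *Caps.* Each remaining vertex is joined to $B_i$ and to $\kappa$ pendants.

There are at most $16\Delta\ell^2$ conflict vertices and $2(L-1)$ weight vertices, so there are at least $3K$ caps. Every vertex of $V$ has at most $5K\le k$ non-neighbors. The number of vertices satisfies

$$8hM\le n\le8hM+20KM. \tag{3}$$

Let $V_i$ consist of $B_i$ and the pendants of $U_i$. For a vertex set $X$, call $i$ *regular* if $X$ includes $U_i$, all its pendants, and exactly $4h$ vertices of $B_i$. Call $X$ *full* if all indices are regular. Call it *balanced* if it is full and includes exactly half of every cell.

All full sets are large enough on both sides to be valid. They have the same number $n_0$ of vertices in $V$, and counting the pendants of caps gives $n_0\ge4hM+3KM$. Define

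$$z_X(Q)=|X\cap Q|-h,\qquad \mathrm{gain}_X(i)=\sum_{\beta,j}j4^\beta z_X(Q_{i,\beta,j}).$$

A vertex $v\in B_i$ is joined to all but $\lambda(v)$ weight vertices of $U_i$. It lies in exactly $\ell$ quarters, so its number of other non-neighbors depends only on $i$. Hence, for regular $i$,

$$\sum_{v\in X\cap V_i}\overline d(v)=\sigma_i-\mathrm{gain}_X(i), \tag{4}$$

where $\sigma_i=O_k(1)$ does not depend on $X$. Put $E_0=|U|n_0-\sum_i\sigma_i$. A full set then has $E_0+\sum_i\mathrm{gain}_X(i)$ edges, and a balanced set has $E_0$ edges.

For regular $i$, the conflict vertex $u\in U_i$ of the pair $(Q,Q')$ satisfies

$$\overline d_X(u)=k-1+z_X(Q')-z_X(Q). \tag{5}$$

**Lemma 5.** *Let $X$ be full, and suppose that $z_X(Q')-z_X(Q)\le1$ whenever $Q$ and $Q'$ are quarters of blocks adjacent in $\Gamma$. Then $X$ is a valid maximal $k$-biplex. In particular, every balanced set is one.*

*Proof.* Conflict vertices have at most $k$ non-neighbors in $X$ by (5). Weight vertices have at most $4h$, caps have exactly $k$, and vertices of $V$ have at most $k$. Every vertex outside $X$ lies in a block and is joined to a cap, so it cannot be added. ∎

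**Lemma 6.** $\mathrm{opt}(G(\Gamma))\le E_0+3L\,\alpha(\Gamma)$.

*Proof.* Let $X$ be optimal. We first show that almost every index is regular. Let $\phi_i=|U_i\setminus X|/(4K)$ and $\phi=|U\setminus X|/|U|$. Let $e_i$ be $|X\cap V_i|$ minus the corresponding number for a full set. There are three cases.

- If $X$ includes a cap of $U_i$, then $e_i\le0$.
- If $X$ includes a vertex of $U_i$ but no cap, then $\phi_i\ge3/4$. That vertex is joined to all but $2h$ vertices of $B_i$, so $e_i\le(k+2h)-4h\le3h$.
- If $X$ avoids $U_i$, then $\phi_i=1$ and $e_i\le4h$.

In every case $e_i\le4h\phi_i$. If $\phi_i=0$ and $i$ is not regular, then $e_i\le-1$, because each block vertex beyond the first $4h$ displaces a pendant of every cap. Let $J$ be the number of such indices. Then $|X\cap V|\le n_0+4hM\phi-J$, and therefore

$$|X\cap U|\,|X\cap V|\le|U|\big(n_0-3KM\phi-(1-\phi)J\big). \tag{6}$$

Balanced sets are valid $k$-biplexes, so $|E_X|\ge E_0\ge|U|(n_0-k)$. With (6), this gives $3KM\phi+(1-\phi)J\le k$. Hence $|U\setminus X|=4KM\phi\le2k$. Since $M$ is large, $\phi\le1/2$, and so $J\le2k$. At most $4k$ indices are not regular.

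By (6), the product of the side sizes is at most $|U|n_0$. Also

$$|\overline E_X|\ge\sum_{v\in X\cap V}\overline d(v)-\sum_{u\in U\setminus X}\overline d(u),$$

and the last sum is $O_k(1)$. By (4),

$$|E_X|\le E_0+\sum_{i\text{ regular}}\mathrm{gain}_X(i)+O_k(1).$$

Call a regular index *active* if $z_X$ is nonzero on one of its quarters. Other regular indices have gain zero. In the block of a regular index, $z_X$ sums to zero over each partition into quarters. An active index thus has a quarter with $z_X\le-1$ and one with $z_X\ge1$. By (5), no two active indices are adjacent in $\Gamma$, so there are at most $\alpha(\Gamma)$ of them.

Suppose that an active index $i$ has a regular neighbor. That neighbor has a quarter with $z_X\le0$, so (5) forces $z_X\le1$ on every quarter of $B_i$. This gives $\mathrm{gain}_X(i)\le\sum_{\beta,j}j4^\beta<2L$.

Since $\Gamma$ has no isolated vertex, at most $4k\Delta$ indices have no regular neighbor, and each contributes $O_k(1)$. Thus $|E_X|\le E_0+2L\alpha(\Gamma)+O_k(1)$. The last term is at most $L\alpha(\Gamma)$, because $\alpha(\Gamma)\ge M/(\Delta+1)$ and $M$ is large. ∎

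### 5.3 From Small Covers to Certificates

Consider an instance $(D,S,C)$ that contains a balanced set. Call a cell *open* if fewer than half of its vertices are in $S$ and fewer than half are in $D$. Let $w_i$ be the number of open cells of $B_i$ minus one, or zero if there is none. Thus $0\le w_i<L$.

**Lemma 7.** *If the pruning rule accepts this instance with the value $\Lambda$, then $\sum_{i\in I}w_i\le\Lambda-E_0$ for every independent set $I$ of $\Gamma$.*

*Proof.* Start from a balanced set in the instance. In each open cell, it includes an undecided vertex and omits an undecided vertex. For every $i\in I$ with $w_i>0$, remove an undecided vertex from the open cell of $B_i$ with the smallest label. Add an undecided vertex from the open cell with the largest label. These labels differ by at least $w_i$.

The new set $X$ is full and is contained in the instance. We have $|z_X|\le1$ on the blocks of $I$ and $z_X=0$ elsewhere. By Lemma 5, $X$ is a valid maximal $k$-biplex. It has at least $E_0+\sum_{i\in I}w_i$ edges, and by Definition 2 it has at most $\Lambda$. ∎

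With $\rho$ as in Lemma 4, put

$$\varepsilon=\frac{64\ln(2\Delta+2)}{\rho}=k^{-1/2}\,2^{\Theta(\sqrt{\log k})}.$$

For large $k$ we have $\varepsilon<1$ and

$$20K+L\log_2(b+1)+b\le4h\varepsilon, \tag{7}$$

since the left side is $O(\sqrt k\log^2k)$.

**Lemma 8.** *Every cover of $G(\Gamma)$ with at most $2^{(1-\varepsilon)n}$ members has a member that contains a balanced set and satisfies $\sum_iw_i\ge\varepsilon LM/4$.*

*Proof.* A cell of size $s$ has at least $2^s/(s+1)$ subsets of half its size. So there are at least $2^{8hM}(b+1)^{-LM}$ balanced sets, and by Lemma 5 the cover contains them all.

The balanced sets in one instance agree on every cell that is not open. Their number is therefore at most $2^{b(M+\sum_iw_i)}$. For a member containing the most balanced sets, (3) gives

$$b\Big(M+\sum_iw_i\Big)\ge8hM-LM\log_2(b+1)-(1-\varepsilon)n\ge\big(8h\varepsilon-20K-L\log_2(b+1)\big)M.$$

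By (7), $b\sum_iw_i\ge4h\varepsilon M$. Now use $b\le16h/L$. ∎

One such instance bounds only a weighted independence number. Repeating the argument on the vertices that have received little weight bounds $\alpha$ itself.

**Theorem 3.** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. For every sufficiently large $k$, every $\theta\ge2k+1$ and every pruning rule, there are arbitrarily large bipartite graphs all of whose covers have more than $(2-2\varepsilon)^n$ members, where $\varepsilon=k^{-1/2+o(1)}$ is defined above.*

*Proof.* Since $2^{1-\varepsilon}\ge2-2\varepsilon$, it suffices to derive a contradiction from the assumption that every large $G(\Gamma)$ has a cover with at most $2^{(1-\varepsilon)n}$ members.

We give a nondeterministic polynomial-time verifier for pairs $(\Gamma,a)$, where $\Gamma$ has $M$ vertices and maximum degree at most $\Delta$. It accepts if $\alpha(\Gamma)\le a$, and it never accepts if $\alpha(\Gamma)>\rho a$. By Lemma 4, this puts unsatisfiability in NP.

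Graphs of bounded order are solved directly. If $a<M/(\Delta+1)$, then $\alpha(\Gamma)>a$ and the verifier rejects. Otherwise every vertex starts with *load* zero, and a vertex *retires* once its load reaches $L$. The verifier repeats the following steps.

1. Let $\Gamma'$ be the subgraph induced by the vertices that have not retired. Let $W$ be its set of isolated vertices, and put $\Gamma''=\Gamma'-W$. Reject if $|W|>a$. Otherwise, accept if $|\Gamma''|\le a$.
2. Guess an instance of $G(\Gamma'')$, a balanced set in it, a certificate, and a value $\Lambda\le E_0+3La$, where $E_0$ refers to $G(\Gamma'')$. Reject unless the pruning rule accepts and $\sum_iw_i\ge\varepsilon L|\Gamma''|/4$.
3. Add $w_i$ to the load of each vertex $i$ of $\Gamma''$, and add $L$ to the load of each vertex of $W$.

It allows at most $\tau=\lceil8\varepsilon^{-1}\ln(2\Delta+2)\rceil$ executions of steps 2 and 3, and rejects if more are needed. In step 2 we have $|\Gamma''|>a\ge M/(\Delta+1)$, so $\Gamma''$ is large enough for the preceding lemmas.

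*Soundness.* Suppose that the verifier accepts, and let $I$ be independent in $\Gamma$. By Lemma 7, each execution of step 3 adds at most $3La+La$ to the total load of $I$. So at most $4\tau a$ vertices of $I$ have retired, while at most $2a$ vertices have not. Therefore

$$|I|\le(4\tau+2)a\le(\rho/2+6)a\le\rho a.$$

*Completeness.* Suppose that $\alpha(\Gamma)\le a$. Then $|W|\le a$ and $\alpha(\Gamma'')\le a$ in every round. Lemma 8 supplies an instance for step 2. It is prunable, and by Lemma 6 its value $\Lambda$ is at most $E_0+3La$.

Let $\Phi$ be the sum of $2L-\mathrm{load}(i)$ over the vertices of $\Gamma'$, so that $L|\Gamma'|\le\Phi\le2L|\Gamma'|$. In step 3, each term decreases by at least the load added to it. This also holds for a vertex that retires, since its term exceeded $L$ and now disappears. The total load added is at least $\varepsilon L|\Gamma'|/4\ge\varepsilon\Phi/8$. After $\tau$ executions,

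$$|\Gamma'|\le2Me^{-\varepsilon\tau/8}\le\frac{M}{\Delta+1}\le a,$$

so the verifier accepts by then. ∎

The assumption in Theorem 3 is necessary. If $\mathrm{NP}=\mathrm{coNP}$, the statement $\mathrm{opt}(G)\le\Lambda$ has short certificates, and the initial instance alone is a cover for a suitable rule.

## 6 Related Works

**Lower bounds for search trees.** Exponential lower bounds for branch and bound go back to Jeroslow [9] and Chvátal [10]. Dey, Dubey and Molinaro [11] treat branching on general disjunctions. These bounds are unconditional, but concern specified kinds of pruning. For $k$-SAT, Pudlák and Impagliazzo [12] proved that DPLL search needs a base tending to 2. Bonacina and Talebanfard [13] improved the rate by hiding each variable in a block of new variables, and our blocks play a similar role. Viewing pruning as an arbitrary polynomial-time proof follows Cook and Reckhow [14]. The repetition in Theorem 3 uses the standard analysis of greedy covering.

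**Counting and exponential-time hypotheses.** Counting maximal solutions, as Moon and Moser [15] did for cliques and Behera et al. [16] did for plexes, describes the cost of enumeration. It does not account for the redundant calls in Theorem 1 or for the pruning in Theorem 3. Exponential lower bounds for all algorithms have usually rested on the Exponential Time Hypothesis, of which refutations have recently been announced; see the discussion in [17]. Our results concern search trees and do not use that hypothesis.

## 7 Conclusion

For large $k$, the algorithm analyzed in [1] has a base within $2^{-\Omega(\sqrt k)}$ of 2. A different branching order widens this gap to $\Omega(1/k)$. Unless $\mathrm{NP}=\mathrm{coNP}$, no pruning in the sense of Definition 2 widens it beyond $k^{-1/2+o(1)}$.

These bounds are not exact. We do not know whether $\sqrt k$ in Theorem 1 can be raised to $k$, or whether the best gap with general pruning is closer to $1/k$ or to $1/\sqrt k$. Our lower bounds are asymptotic in $k$ and give no numerical limit for $k=1,2,3$. Theorem 3 also does not cover symmetry breaking, dominance among maximal solutions, or dynamic programming across branches. A substantially smaller base would have to come from techniques outside the framework, such as these.
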